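\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title[The regularity threshold for Tweedie's formulae]{The exact regularity threshold for Tweedie's formulae and time reversal of scalar diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang, Touzi, Zhang and Zhou derive Tweedie's formulae for non-Gaussian diffusion models from an identity between the score and the backward mean derivative of a scalar diffusion. We determine which moduli of continuity of the diffusion coefficient $\sigma(t,x)$ guarantee this identity and the backward equation behind it. Both hold if $\sigma$ is Lipschitz in space. Both also hold, with no regularity in space, if the time modulus satisfies $\int_0^1\omega(h)^2h^{-2}\,\dd h<\infty$. For every other pair of moduli we construct two arbitrarily small perturbations of Brownian motion. In the first, for every data distribution, the score exists everywhere, but the reversed process is not a semimartingale and the backward difference quotients converge along subsequences to any prescribed function. In the second, the identity holds almost everywhere and the backward equation is well posed, but with the exact score it generates the wrong distribution.
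\end{abstract}
\maketitle

\section{Introduction}

A diffusion generative model \cite{Song} produces data by undoing noise. The noise is usually added one coordinate at a time, so the basic objects are two scalar stochastic differential equations (SDEs).
\begin{itemize}
\item \emph{Forward process}: a data point evolves by
\begin{equation}\label{fwd}
\dd X_t=b(t,X_t)\,\dd t+\sigma(t,X_t)\,\dd W_t,\qquad X_0\sim p_{\rm data}.
\end{equation}
\item \emph{Backward process}: with $a=\sigma^2$ and $p(t,\cdot)$ the density of $X_t$, one starts from $Y_0\sim p(T,\cdot)$ and runs
\begin{equation}\label{bwd}
\dd Y_u=\bar b(T-u,Y_u)\,\dd u+\sigma(T-u,Y_u)\,\dd B_u,\qquad
\bar b:=-b+\frac{\partial_x(ap)}{p}.
\end{equation}
\end{itemize}
The unknown part of $\bar b$ is the score $\partial_x\log p$. For Gaussian noise, Tweedie's formula \cite{Efron} turns it into a conditional expectation, which can be learned by regression.

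Tang, Touzi, Zhang and Zhou \cite{TTZZ} extend this program to coefficients that depend on both time and state. They start from the identity
\begin{equation}\label{key}
a\,\partial_x\log p+\partial_xa=b+\lim_{\eps\downarrow0}D_\eps,\qquad
D_\eps(t,x):=\frac1\eps\,\E(X_{t-\eps}-X_t\mid X_t=x),
\end{equation}
and evaluate the limit for geometric Brownian motion, squared Bessel processes and related models. The identity is stated there under regularity conditions that are left unspecified \cite[Proposition 2.2]{TTZZ}.

How general can it be? The left side of \eqref{key} is $\partial_x(ap)/p$, and this may exist when neither summand does. In a time-homogeneous model, for example, the roughness of $p$ cancels that of $a$, even if $a$ is only measurable. One might therefore hope that \eqref{bwd} and \eqref{key} hold for every nondegenerate scalar SDE, or at least for those that are nearly Lipschitz.

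\medskip
{\bf Contributions.} We show that this is false, and we find the exact boundary. Suppose that
\[
|\sigma(t,x)-\sigma(s,y)|\le\omega(|t-s|)+\rho(|x-y|)
\]
for concave moduli $\omega$ and $\rho$. Then \eqref{bwd} and \eqref{key} are valid for all bounded, uniformly elliptic models in this class if and only if
\begin{equation}\label{threshold}
\rho(r)=O(r)\qquad\text{or}\qquad\int_0^1\frac{\omega(h)^2}{h^2}\,\dd h<\infty .
\end{equation}
Table~\ref{tab} gives examples. The main work is the necessity of \eqref{threshold}, which we prove in two forms. In Theorem~\ref{thm:none}, the limit in \eqref{key} does not exist and the reversed process solves no It\^o equation. In Theorem~\ref{thm:wrong}, every term of \eqref{key} exists almost everywhere and the identity is true, yet \eqref{bwd} turns $\mathcal N(0,1)$ data into samples close to $\mathcal N(\mu,1)$, for any prescribed $\mu$. The score exists everywhere in both examples, so better score matching cannot remove either failure.

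\begin{table}[h]
\caption{Validity of \eqref{bwd} and \eqref{key} over classes of coefficients}\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Regularity in $t$ & Regularity in $x$ & Conclusion\\
\midrule
measurable & Lipschitz & valid\\
$\sqrt h\,(\log\frac1h)^{-\gamma}$, $\gamma>\frac12$ & measurable & valid\\
$\sqrt h\,(\log\frac1h)^{-1/2}$ & $r\log\log\frac1r$ & can fail\\
H\"older $\frac12$ & any non-Lipschitz modulus & can fail\\
\bottomrule
\end{tabular}
\end{table}

The threshold has a simple explanation. A ripple in $ap$ with space frequency $2^n$ and time frequency $4^n$ may have amplitude $\omega(4^{-n})$. It then adds a term of size $2^n\omega(4^{-n})$ to the backward drift. These terms accumulate like the steps of a random walk, whose total variance is comparable to the integral in \eqref{threshold}. When the variance is infinite, we can stop the walk near any level we choose. Stopping also keeps the slopes bounded, which lets us come arbitrarily close to Lipschitz continuity in space.

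\medskip
{\bf Related Works.} The limit in \eqref{key} is, up to sign, Nelson's backward derivative \cite{Nelson}. The backward equation is due to Anderson \cite{Anderson} and Haussmann and Pardoux \cite{HP}. For Lipschitz coefficients, Millet, Nualart and Sanz \cite{MNS} characterize its validity by local integrability of $\partial_x(ap)$. Entropy methods allow singular drifts \cite{Follmer,CCGL}. In the negative direction, Walsh \cite{Walsh} constructed a semimartingale whose reversal is not one. Fabes and Kenig \cite{FK} found scalar diffusions with continuous coefficients and a singular law at a fixed time, and local times appear in the reversal of planar rank-based diffusions \cite{FIKP}. We know of no earlier uniformly elliptic scalar SDE with bounded coefficients whose reversal is not a semimartingale. Tweedie identities for a fixed observation model, a different question, are studied in \cite{Torres}.

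When $b=0$, the distribution function $F$ of $X_t$ solves $\partial_tF=\frac12\partial_x(a\,\partial_xF)$. Square integrability of $\partial_x(ap)$ is thus an instance of Lions' maximal regularity problem, where half a time derivative is known to be critical. See \cite{AO,AE,DZ} for positive results and \cite{Fackler,BMV} for counterexamples. Our Lemma~\ref{lem:reg} is a local version of those positive results, and Theorem~\ref{thm:pos} combines it with the argument of \cite{HP}. Our counterexamples need more than a failure of square integrability, because the drift of a semimartingale need not be square integrable, or even a function.

The construction borrows several classical ideas. We prescribe the density and read off the coefficient, as Dupire \cite{Dupire} does. Stopped walks were used by Kahane \cite{Kahane} to build singular Zygmund measures. Prescribing a derivative outside a small set goes back to Lusin (see \cite{Alberti}), and difference quotients with arbitrary subsequential limits go back to Marcinkiewicz \cite{Marc}. Square-integral thresholds of the same form occur for smooth functions \cite{WZ} and for parabolic measure \cite{LS}.

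\medskip
{\bf Organization of the Paper.} Section~\ref{sc2} fixes the setting and states the three theorems. Section~\ref{sc3} proves that \eqref{threshold} is sufficient. Section~\ref{sc4} constructs the counterexamples, and Section~\ref{sc5} concludes.

\section{Diffusion models and main results}\label{sc2}

Let $I$ be an open interval. Let $b$ and $\sigma>0$ be Borel functions on $[0,\infty)\times I$, with $b$, $\sigma$ and $1/\sigma$ bounded on compact sets. We assume that solutions of \eqref{fwd} started in $I$, at any time, never leave $I$. Put $\mathcal L=\frac12a\partial_x^2+b\partial_x$. Write $W^{1,2}_2$ for the space of functions $u$ with $u,\partial_tu,\partial_x^2u\in L^2$. We use three standard one-dimensional facts; see \cite[Exercise 7.3.3 and Chapter 10]{SV}, \cite[Chapter 2]{Krylov} and \cite{Krylov1d}.
\begin{enumerate}
\item[(F1)] Equation \eqref{fwd} has a weak solution, which is unique in law and Markov.
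\item[(F2)] For almost every $t$, $X_t$ has a density, and $p\in L^2_{\rm loc}([0,\infty)\times I)$. Consequently Dynkin's formula holds for $W^{1,2}_2$ functions with compact spatial support in $I$.
\item[(F3)] If $I=\R$ and $b,\sigma,1/\sigma$ are bounded on $[0,t]\times\R$, then for $\psi\in C_c^\infty$ the function $u(r,x)=\E(\psi(X_t)\mid X_r=x)$ lies in $W^{1,2}_2((0,t)\times\R)$ and solves $(\partial_r+\mathcal L)u=0$.
\end{enumerate}
A \emph{modulus} is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. In \eqref{bwd} we set $\partial_x(ap)/p=0$ where $p=0$.

\begin{theorem}\label{thm:pos}
Suppose that on each compact rectangle in $(0,\infty)\times I$ one of the following holds:
\begin{enumerate}
\item[(L)] $\sigma$ is Lipschitz in $x$, uniformly in $t$;
\item[(D)] $|\sigma(t,x)-\sigma(s,x)|\le\omega(|t-s|)$ for a modulus with $\int_0^1\omega(h)^2h^{-2}\,\dd h<\infty$.
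\end{enumerate}
Then, for every $p_{\rm data}$, the weak derivative $\partial_x(ap)$ lies in $L^2_{\rm loc}((0,\infty)\times I)$. For every $T$, the process $Y_u=X_{T-u}$, $0\le u<T$, is a weak solution of \eqref{bwd}.

If also $\E|X_{t-\eps}-X_t|^4=o(\eps)$ for each $t>0$, as is the case for bounded coefficients, then $D_\eps(t,X_t)\to\bar b(t,X_t)$ in probability for almost every $t$.
\end{theorem}

Call a pair of moduli $(\omega,\rho)$ \emph{rough} if \eqref{threshold} fails. Since $\rho(r)/r$ is monotone, this means
\[
\lim_{r\downarrow0}\frac{\rho(r)}r=\infty\qquad\text{and}\qquad\int_0^1\frac{\omega(h)^2}{h^2}\,\dd h=\infty .
\]
For a function $u$ on $\R^2$, put
\[
\|u\|_*:=\|u\|_\infty+\sup_{(t,x)\ne(s,y)}\frac{|u(t,x)-u(s,y)|}{\omega(|t-s|)+\rho(|x-y|)}.
\]
This norm is complete, submultiplicative, and finite on $C_c^\infty(\R^2)$. In the next two theorems $I=\R$ and $b=0$.

\begin{theorem}\label{thm:none}
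Let $(\omega,\rho)$ be rough and $\eta>0$. There is a coefficient with $\|\sigma-1\|_*\le\eta$ such that, for every $p_{\rm data}$, equation \eqref{fwd} has a pathwise unique strong solution with the following properties.
\begin{enumerate}
\item[(i)] For every $t>0$, the density $p(t,\cdot)$ is positive and everywhere differentiable.
\item[(ii)] For every Borel function $\Gamma:(0,\infty)\times\R\to[-\infty,\infty]$, there is a sequence $\eps_k\downarrow0$ with $D_{\eps_k}\to\Gamma$ almost everywhere.
\item[(iii)] For all $0\le t_1<t_2$, the process $(X_{t_2-u})_{0\le u\le t_2-t_1}$ is not a semimartingale in any filtration.
\end{enumerate}
\end{theorem}

Part (iii) carries over to coordinatewise noising of arbitrary data in $\R^d$, since each coordinate solves \eqref{fwd}.

\begin{theorem}\label{thm:wrong}
Let $(\omega,\rho)$ be rough, $\eta>0$ and $\mu\in\R$. Take $T=1$ and $p_{\rm data}=\mathcal N(0,1)$. There is a coefficient with $\|\sigma-1\|_*\le\eta$, equal to $1$ outside a compact subset of $(0,1)\times\R$, with the following properties.
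\begin{enumerate}
\item[(i)] The score is continuous and within $\eta$ of the Gaussian score $-x/(1+t)$.
\item[(ii)] The pointwise derivative $\partial_x\sigma$ exists almost everywhere and is essentially bounded. Identity \eqref{key} holds almost everywhere, with a pointwise limit.
\item[(iii)] Equation \eqref{bwd}, formed with these pointwise derivatives, has a unique weak solution. The law of $Y_1$ is within $\eta$ of $\mathcal N(\mu,1)$ in the Wasserstein distance $W_1$.
\end{enumerate}
\end{theorem}

\section{Tweedie's formula under the threshold condition}\label{sc3}

\subsection{Regularity of the Density}

\begin{lemma}\label{lem:reg}
Under the assumptions of Theorem~\ref{thm:pos}, $\partial_x(ap)\in L^2_{\rm loc}((0,\infty)\times I)$.
\end{lemma}

\begin{proof}
Fix $\zeta\in C_c^\infty((0,\infty)\times I)$ and a compact rectangle containing its support. Extend $a$ from this rectangle to $\R^2$ by the nearest-point projection. Then $0<\lambda\le a\le\Lambda$, and $a$ satisfies (L) or (D) globally. Put $v=\zeta p$ and $w=av$. Both lie in $L^2(\R^2)$, whose norm we denote by $\|\cdot\|$. The forward equation gives
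\[
\partial_tv-\tfrac12\partial_x^2w=-\partial_x\big((a\,\partial_x\zeta+b\zeta)p\big)+p\,(\partial_t+\mathcal L)\zeta .
\]
Take unitary Fourier transforms in $(t,x)$, with dual variables $(\tau,\xi)$, and let $\Xi=(1+\xi^2)^{1/2}$. By (F2),
\[
P:=\frac{i\tau\hat v}{\Xi},\qquad Q:=\frac{\Xi\hat w}{2}\qquad\text{satisfy}\qquad R:=P+Q\in L^2 .
\]
Expanding $|R|^2$, and taking the real part of $R\bar{\hat v}$, gives the pointwise bounds
\begin{equation}\label{pw}
|P|^2+|Q|^2\le|R|^2+|\tau||\hat v||\hat w|,\qquad
\operatorname{Re}(\hat w\bar{\hat v})\le\frac{2|R||\hat v|}{\Xi}.
\end{equation}

Under (L), multiply the second bound by $|e^{ih\xi}-1|^2/h^2$ and integrate. With $\nabla_h$ the spatial difference quotient, we obtain
\[
\lambda\|\nabla_hv\|^2-C\|v\|\|\nabla_hv\|\le\iint\nabla_hw\,\nabla_hv\le2\|R\|\|\nabla_hv\|.
\]
Hence $\partial_xv\in L^2$, and so $\partial_xw\in L^2$.

Under (D), let $\Delta_hu=u(\cdot+h,\cdot)-u$. For $\delta>0$ define
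\[
\langle u,\tilde u\rangle_\delta:=\frac1\pi\int_\delta^\infty\!\iint\Delta_hu\,\Delta_h\tilde u\,\frac{\dd h}{h^2}
=\iint M_\delta(\tau)\operatorname{Re}(\hat u\bar{\hat{\tilde u}}),\qquad [u]_\delta^2:=\langle u,u\rangle_\delta .
\]
The weight $M_\delta(\tau)=\pi^{-1}\int_\delta^\infty|e^{ih\tau}-1|^2h^{-2}\,\dd h$ is bounded, and it increases to $|\tau|$ as $\delta\downarrow0$. By (D), $\Omega^2:=\pi^{-1}\int_0^\infty\|\Delta_ha\|_\infty^2h^{-2}\,\dd h$ is finite. Since $\Delta_hw=a(\cdot+h,\cdot)\Delta_hv+v\Delta_ha$,
\[
\langle w,v\rangle_\delta\ge\lambda[v]_\delta^2-\Omega\|v\|[v]_\delta,\qquad
[w]_\delta\le\Lambda[v]_\delta+\Omega\|v\|.
\]
On the other hand, \eqref{pw} and $M_\delta\le|\tau|$ give
\[
M_\delta\operatorname{Re}(\hat w\bar{\hat v})\le2|R|\frac{M_\delta}{|\tau|}|P|\le2|R|^2+2|R|\big(M_\delta|\hat v||\hat w|\big)^{1/2}.
\]
Therefore
\[
\lambda[v]_\delta^2\le\Omega\|v\|[v]_\delta+2\|R\|^2+2\|R\|\big([v]_\delta[w]_\delta\big)^{1/2}.
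\]
The right side grows at most linearly in $[v]_\delta$. So $[v]_\delta$ and $[w]_\delta$ stay bounded as $\delta\downarrow0$, and $|\tau||\hat v||\hat w|$ is integrable. The first bound in \eqref{pw} now gives $Q\in L^2$, and hence $\partial_xw\in L^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}

Fix $0<s<t$ and $\varphi,\psi\in C_c^\infty(I)$. Let $u(r,x)=\E(\psi(X_t)\mid X_r=x)$. Exhaust $I$ by compact intervals $I_n$, and define $u_n$ in the same way after replacing $(b,\sigma)$ by $(0,1)$ on $\R\setminus I_n$. Since $X$ does not leave $I$, we have $u_n\to u$ pointwise and boundedly. For large $n$, (F3) gives
\[
(\partial_r+\mathcal L)(\varphi u_n)=u_n\mathcal L\varphi+a\varphi'\partial_xu_n .
\]
Put $\bar{\mathcal L}=\frac12a\partial_x^2+\bar b\,\partial_x$. Apply Dynkin's formula and integrate by parts, using Lemma~\ref{lem:reg}. Since $\partial_x(ap)=0$ almost everywhere on $\{p=0\}$, the result is
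\[
\E\big[\varphi(X_s)u_n(s,X_s)-\varphi(X_t)\psi(X_t)\big]=\int_s^t\!\!\int_I u_n\,p\,\bar{\mathcal L}\varphi\,\dd x\,\dd r .
\]
The function $p\,\bar{\mathcal L}\varphi$ is integrable, so we may let $n\to\infty$. As $\psi$ is arbitrary,
\begin{equation}\label{mp}
\E\Big(\varphi(X_s)-\varphi(X_t)-\int_s^t\bar{\mathcal L}\varphi(r,X_r)\,\dd r\ \Big|\ X_t\Big)=0 .
\end{equation}
By the Markov property, the same holds given $(X_r)_{r\ge t}$. Thus $Y$ solves the martingale problem for \eqref{bwd}. Its drift is pathwise integrable on compact subintervals of $[0,T)$, because $p\bar b\in L^1_{\rm loc}$ and each path has compact range in $I$. Hence $Y$ is a weak solution.

Finally, choose $\varphi(x)=x$ on a neighborhood of $I_n$. Almost every $t$ is a Lebesgue point of the $L^1(\mathbb P)$-valued map $r\mapsto\bar{\mathcal L}\varphi(r,X_r)$. At such $t$, \eqref{mp} shows that
\[
\eps^{-1}\E\big(\varphi(X_{t-\eps})-\varphi(X_t)\mid X_t\big)\longrightarrow\bar{\mathcal L}\varphi(t,X_t)\quad\text{in }L^1(\mathbb P).
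\]
On $\{X_t\in I_n\}$, the limit is $\bar b(t,X_t)$ and $|\varphi(X_{t-\eps})-X_{t-\eps}|\le C_n|X_{t-\eps}-X_t|^4$. The last assertion follows by letting $n\to\infty$. \qed

\section{Counterexamples}\label{sc4}

Fix a rough pair, and let $d_n=2^n\omega(4^{-n})$ for $n\ge0$. Divergence of the integral in \eqref{threshold} is equivalent to $\sum d_n^2=\infty$, and hence to $\sum\min(d_n,1)^2=\infty$. Decreasing the moduli only strengthens the theorems. Passing to $\min(\omega,\sqrt h)$ and $\min(\rho,r^{7/8})$, we may therefore assume
\begin{equation}\label{small}
\omega(h)\le h^{1/2},\qquad\rho(r)\le r^{7/8}.
\end{equation}

\subsection{Perturbations of the Forward Equation}

We first choose the amplitudes of the ripples. Some care is needed because $\omega$ is an arbitrary modulus.

\begin{lemma}\label{lem:amp}
There are $c_n\in[0,1]$ with $\sum c_n^2=\infty$ and
\[
\sum_{n\ge0}c_n2^{-n}\min(1,4^nh)\le32\,\omega(h)\qquad\text{for all }h>0 .
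\]
\end{lemma}

\begin{proof}
Monotonicity and concavity give $d_n\le2^{|n-k|}d_k$. Call $n$ a \emph{peak} if $d_j\le(3/2)^{|j-n|}d_n$ for all $j$. Let $c_n=d_n$ at peaks and $c_n=0$ elsewhere.

For each $k$, the map $n\mapsto(2/3)^{|n-k|}d_n$ attains its maximum, since $0<d_n\le1$. By the triangle inequality a maximizer $n$ is a peak, and $d_k\le(2/3)^{|n-k|}c_n$. Thus $\sum d_k^2\le C\sum c_n^2$, and the latter sum diverges.

If $n_+$ is the first peak at or after $k$, then
\[
\sum_{n\ge k}c_n2^{k-n}\le d_{n_+}2^{k-n_+}\sum_{i\ge0}(3/4)^i\le4d_k .
\]
The peaks before $k$ are treated in the same way. At $h=4^{-k}$, the sum in the lemma therefore equals $2^{-k}\sum_nc_n2^{-|n-k|}\le8\omega(h)$. The remaining values of $h$ follow from monotonicity and $\omega(4h)\le4\omega(h)$.
\end{proof}

The equation $\partial_tp=\frac12\partial_x^2(ap)$ is linear in the pair $(p,ap)$. The next proposition supplies small perturbations $(e,f)$ of this pair, with $\partial_xe$ small and $\partial_xf$ nearly prescribed.

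\begin{proposition}\label{prop:block}
For every $\gamma\in(0,1)$ there is $K(\gamma)\ge1$ with the following property. Given $H\in C_c^\infty(\R^2)$ and $\eta>0$, there are smooth functions $e,f$, supported in $\operatorname{supp}H$, such that $\partial_te=\frac12\partial_x^2f$ and
\begin{enumerate}
\item[(a)] $\|e\|_*+\|f\|_*+\|\partial_xe\|_\infty\le\eta$;
\item[(b)] $|f(t,y)-f(t,x)|\le\big(K(\gamma)|H(t,x)|+\eta\big)|y-x|$ for all $t,x,y$;
\item[(c)] $|\partial_xf-H|\le\eta$ outside a set of measure at most $\gamma\,|\operatorname{supp}H|$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use four parameters, chosen in this order: $L$ large and depending only on $\gamma$; then $\delta\in(0,1)$ small; then $\kappa$ small; then an integer $N$ large. Let $N'$ be the first index with $\kappa^2\sum_{n=N}^{N'}c_n^2\ge L$. Constants $C,C_0$ in this proof are absolute.

\emph{Step 1: ripples with a stopping rule.} Let $\theta_N,\dots,\theta_{N'}$ be independent uniform phases. Fix a smooth probability density $\phi$ with compact support in $(-1,1)^2$, and let $\phi_n(t,x)=8^n\phi(4^nt,2^nx)$. Put
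\[
\mathcal D=\{z\in\R^2:\ |z|\le L,\ z_2\le1\}.
\]
Starting from $\Theta_{N-1}=0$, define recursively
\begin{gather*}
V_{n-1}=(\partial_x^3\Theta_{n-1},\ \partial_t\partial_x\Theta_{n-1}),\qquad
\chi_n=\mathbf 1_{\{V_{n-1}\in\mathcal D\}}*\phi_n,\\
\Theta_n=\Theta_{n-1}+\kappa c_n8^{-n}\chi_n\cos\vartheta_n,\qquad
\vartheta_n=4^nt+2^nx+\theta_n .
\end{gather*}
Whatever set is being mollified, we have
\begin{equation}\label{der}
|\partial_t^i\partial_x^j(\Theta_n-\Theta_{n-1})|\le C\kappa c_n2^{(2i+j-3)n},\qquad i+j\le4 .
\end{equation}
Summing geometric series, we find $\kappa'=C_0\kappa$ that bounds both $|V_n-V_{n-1}|$ and the oscillation of $V_{n-1}$ on every box of half-sides $4^{-n}$ and $2^{-n}$. Take $\kappa'\le1/4$.

If $\operatorname{dist}(V_{n-1}(t,x),\mathcal D)>\kappa'$, then $\chi_n$ vanishes near $(t,x)$, and $V_n(t,x)=V_{n-1}(t,x)$. By induction, $\operatorname{dist}(V_n,\mathcal D)\le2\kappa'$ everywhere. Writing $V_n^{(2)}$ for the second coordinate, we get
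\begin{equation}\label{bdd}
|V_n|\le K:=L+1,\qquad V_n^{(2)}\le1+2\kappa' .
\end{equation}
If instead $|V_{n-1}|\le L-1$ and $V_{n-1}^{(2)}\le1-\kappa'$ at $(t,x)$, then $\chi_n=1$ nearby, and at that point
\begin{equation}\label{step}
V_n-V_{n-1}=\kappa c_n(\sin\vartheta_n,-\cos\vartheta_n).
\end{equation}

\emph{Step 2: the walk stops near height one.} Fix $(t,x)$. The sequence $V_n(t,x)$ is a martingale, because its $n$th increment changes sign under $\theta_n\mapsto\theta_n+\pi$. Let $Z_n$ be the walk from $0$ whose steps are always the right side of \eqref{step}. These steps are independent and centered. Doob's inequality gives
\[
\mathbb P\big(\max_n|Z_n|>L-1\big)\le\frac{L+1}{(L-1)^2}.
\]
By the invariance principle for triangular arrays, as $\kappa\to0$ and uniformly in $N$,
\[
\mathbb P\big(\max_nZ_n^{(2)}<1\big)\longrightarrow\mathbb P\big(\max_{s\le L/2}W_s<1\big)\le\frac2{\sqrt{\pi L}} .
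\]
Choose $L$ so that the two bounds add up to less than $\gamma/2$. Let $\nu$ be the first $n$ with $V_n^{(2)}>1-\kappa'$. Outside the two events just estimated, $V$ follows $Z$ up to time $\nu$, and $\nu\le N'$. So $\mathbb P(\nu\le N')\ge1-\gamma/2$ for small $\kappa$.

By \eqref{bdd}, $1+2\kappa'-V_n^{(2)}$ is a nonnegative martingale, and it is at most $3\kappa'$ at time $\nu$. The probability that $\nu\le N'$ and that this martingale ends above $\sqrt{\kappa'}$ is thus at most $3\sqrt{\kappa'}$. For small $\kappa$ we conclude that
\begin{equation}\label{hit}
\mathbb P\big(|V_{N'}^{(2)}(t,x)-1|>\sqrt{\kappa'}\big)\le\gamma\qquad\text{for every }(t,x).
\end{equation}

\emph{Step 3: rescaling.} Put $U(t,x)=(2\delta)^{-1}\Theta_{N'}(t,\delta x)$. By \eqref{bdd},
\[
|2\partial_t\partial_xU|\le K,\qquad|\partial_x^3U|\le K\delta^2 .
\]
Let $u$ be any of $U,\partial_xU,\partial_x^2U,\partial_tU$. By \eqref{der} and Lemma~\ref{lem:amp},
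\[
\|u\|_\infty\le C\delta^{-1}2^{-N},\qquad|u(t+h,x)-u(t,x)|\le C\delta^{-1}\kappa\,\omega(h).
\]
For large $N$ we also have $|\partial_xu|\le K$. Hence a spatial increment of $u$ over distance $r$ is at most $\min(Kr,C\delta^{-1}2^{-N})$. Since $\rho(r)/r\to\infty$, the ratio of this bound to $\rho(r)$ tends to zero as $N\to\infty$, uniformly in $r$.

Choosing $\delta,\kappa,N$ in turn therefore makes $\|\partial_x^3U\|_\infty$, $\kappa'$ and all four norms $\|u\|_*$ as small as we wish, for all values of the phases. By \eqref{hit} and Fubini's theorem, we can then fix phases such that $|2\partial_t\partial_xU-1|\le\sqrt{\kappa'}$ on $\operatorname{supp}H$, outside a set of measure at most $\gamma|\operatorname{supp}H|$.

Finally, set $e=\partial_x^2(HU)$ and $f=2\partial_t(HU)$. Then $\partial_te=\frac12\partial_x^2f$, and Leibniz's rule gives (a) and (c). The difference between $f(t,y)-f(t,x)$ and $2H(t,x)\big(\partial_tU(t,y)-\partial_tU(t,x)\big)$ is at most
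\[
C\|H\|_{C^2}\big(\|U\|_\infty+\|\partial_xU\|_\infty+\|\partial_tU\|_\infty\big)|y-x| ,
\]
which gives (b).
\end{proof}

\subsection{The Backward Difference Quotient}

In this subsection $b=0$, $\frac12\le a\le2$ and $\|a\|_*<\infty$. By \eqref{small}, $a$ is H\"older continuous of order $7/8$ in the parabolic distance $|t-s|^{1/2}+|x-y|$. The Yamada--Watanabe theorem gives a pathwise unique strong solution of \eqref{fwd}.

Let $g_s$ be the $\mathcal N(0,s)$ density. Classical parametrix theory \cite[Chapters 1 and 2]{Friedman} provides a positive, jointly continuous transition density with
\[
q(s,y;t,x)\le Cg_{C(t-s)}(x-y)
\]
on bounded time intervals. For any $p_{\rm data}$, the density $p$ is therefore positive, continuous and bounded when $t$ ranges over a compact subset of $(0,\infty)$. We use the version of $D_\eps$ given by these densities.

Suppose that $v$ and $k$ are bounded and continuous on a strip $[t_0,t_1]\times\R$, and that $\partial_rv=\frac12\partial_x^2(av)+\partial_xk$ in the sense of distributions. Test this equation against a Gaussian kernel. For $\alpha\in[\frac12,2]$ and $t_0\le s<s'<t\le t_1$, with convolutions taken in space,
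\begin{multline}\label{duh}
g_{\alpha(t-s')}*v(s')=g_{\alpha(t-s)}*v(s)\\
+\int_s^{s'}\Big[\tfrac12g''_{\alpha(t-r)}*\big((a-\alpha)v\big)(r)+g'_{\alpha(t-r)}*k(r)\Big]\dd r .
\end{multline}
If we evaluate at $x$ and take $\alpha=a(t,x)$, we may let $s'\uparrow t$ and obtain $v(t,x)$ on the left. This is because
\begin{equation}\label{ker}
\int|g''_{\alpha\tau}(x-z)|\,|a(t-\tau,z)-\alpha|\,\dd z\le C\tau^{-9/16}.
\end{equation}
Define the averaged derivative
\[
\A_\eps u(t,x):=\frac1\eps\int_0^\eps\big(g'_{a(t,x)\tau}*u(t-\tau)\big)(x)\,\dd\tau .
\]
It satisfies $|\A_\eps u|\le C\eps^{-1/2}\|u\|_\infty$. If $u-1\in C_c^\infty$, then $\A_\eps u\to\partial_xu$ uniformly. Both statements are uniform over all $a$ with values in $[\frac12,2]$.

\begin{lemma}\label{lem:zero}
Let $v$ be as above, with $k=0$.
\begin{enumerate}
\item[(i)] For each $t_0'>t_0$, $v$ is parabolically H\"older continuous of order $3/4$ on $[t_0',t_1]\times\R$.
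\item[(ii)] If $t>t_0$ and $v(t,x)=0$, then $\partial_xv(t,x)$ exists and $\A_\eps(av)(t,x)\to a(t,x)\partial_xv(t,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take points $(t,x)$ and $(t',x')$ at small parabolic distance $\delta$, with $t_0'\le t'\le t$. Let $\alpha,\alpha'$ be the values of $a$ there, and represent both values of $v$ by \eqref{duh} with $s=t_0$. The initial terms differ by $O(\delta^{7/8})$. By \eqref{ker}, the times with $\tau:=t-r\le2\delta^2$ contribute $O(\delta^{7/8})$ to each integral. For $\tau>2\delta^2$, the kernels acting on $v/2$ differ by
\[
(\alpha'-\alpha)g''_{\alpha'(t'-r)}(x'-z)+(a(r,z)-\alpha)\big[g''_{\alpha\tau}(x-z)-g''_{\alpha'(t'-r)}(x'-z)\big].
\]
The $L^1(\dd z)$ norm of this difference is at most
\[
C\delta^{7/8}\tau^{-1}+C\tau^{7/16}\big(\delta\tau^{-3/2}+\delta^{7/8}\tau^{-1}\big)\le C\delta^{7/8}\tau^{-1}.
\]
Integration gives $|v(t,x)-v(t',x')|\le C\delta^{7/8}\log(1/\delta)\le C\delta^{3/4}$.

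(ii) Let $\alpha=a(t,x)$ and $\Phi(\tau,\cdot)=g_{\alpha\tau}*v(t-\tau)$. For small $\tau$, part (i) gives
\begin{equation}\label{van}
|v(t-\tau,z)|\le C(\sqrt\tau+|z-x|)^{3/4}.
\end{equation}
Differentiating \eqref{duh}, we get $|\partial_\tau\partial_y\Phi(\tau,y)|\le C\tau^{-11/16}$ whenever $|y-x|\le\sqrt\tau$. So $\ell:=\lim_{\tau\downarrow0}\partial_y\Phi(\tau,x)$ exists. For $\tau<\tau_0$ and $|y-x|\le\sqrt\tau$, the same bound gives $|\partial_y\Phi(\tau,y)-\partial_y\Phi(\tau_0,y)|\le C\tau_0^{5/16}$. Letting $\tau\downarrow0$ and then $\tau_0\downarrow0$,
\[
\sup_{|y-x|\le\sqrt\tau}|\partial_y\Phi(\tau,y)-\ell|\longrightarrow0 .
\]

Now let $|y-x|\le\sqrt\tau$, and use \eqref{duh} on $[t-\tau,t]$ with the constant $a(t,y)$. By \eqref{van}, the integral term is $O(\tau^{13/16})$. Replacing $a(t,y)$ by $\alpha$ in the initial term also costs $O(\tau^{13/16})$. Thus $v(t,y)=\Phi(\tau,y)+O(\tau^{13/16})$. Taking $\tau=|y-x|^2$ shows that $\partial_xv(t,x)=\ell$. Finally, by \eqref{van} again,
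\[
\big(g'_{\alpha\tau}*(av)(t-\tau)\big)(x)=\alpha\,\partial_y\Phi(\tau,x)+O(\tau^{5/16})\longrightarrow\alpha\ell .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:quot}
For every $p_{\rm data}$, $t>0$ and $x\in\R$,
\[
p(t,x)D_\eps(t,x)=\A_\eps(ap)(t,x)+O(\eps^{5/16}).
\]
\end{lemma}

\begin{proof}
Let $s=t-\eps\ge t/2$. For $s<r\le t$, put
\[
J(r,z)=\int p(s,y)\,(y-z)\,q(s,y;r,z)\,\dd y,
\]
and set $J(s,\cdot)=0$. The Gaussian bound shows that $J$ is bounded and continuous. Also $J(t,\cdot)=\eps\,p(t,\cdot)D_\eps(t,\cdot)$. It\^o's formula for $(X_s-X_r)\varphi(X_r)$, with $\varphi\in C_c^\infty$, gives
\[
\partial_rJ=\tfrac12\partial_x^2(aJ)+\partial_x(ap).
\]
By Lemma~\ref{lem:zero}(i), $|g'_{\alpha\tau}*(ap)(r)|\le C\tau^{-1/8}$. Hence \eqref{duh} and \eqref{ker} yield
\[
\|J\|_\infty\le C\eps^{7/8}+C\eps^{7/16}\|J\|_\infty ,
\]
so $\|J\|_\infty=O(\eps^{7/8})$. A second use of \eqref{duh} gives $J(t,x)=\eps\A_\eps(ap)(t,x)+O(\eps^{21/16})$.
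\end{proof}

\subsection{Proof of Theorem~\ref{thm:none}}

Let $(G_j)$ list a countable subset of $C_c^\infty(\R^2)$ that is dense in $L^1(\R^2)$, with each element repeated infinitely often. By truncation, every Borel function with values in $[-\infty,\infty]$ is the almost everywhere limit of a subsequence.

Fix a small $\eta'>0$, and start from $w_0=1$ and $\eps_0=1$. At stage $j\ge1$, apply Proposition~\ref{prop:block} with
\[
H=G_j-\partial_xw_{j-1}\qquad\text{and tolerance}\qquad\eta_j=\eta'2^{-j}\sqrt{\eps_{j-1}} .
\]
Take $\gamma$ so small that the exceptional set has measure at most $2^{-j}$. This gives $e_j$ and $f_j$. Put $w_j=w_{j-1}+f_j$. Then choose $\eps_j\le\eps_{j-1}/2$ such that $|\A_{\eps_j}w_j-\partial_xw_j|\le2^{-j}$ for every $a$ with values in $[\frac12,2]$. Define
\[
m=1+\sum_je_j,\qquad w=1+\sum_jf_j,\qquad a=\sigma^2=\frac wm .
\]
For small $\eta'$, property (a) gives $\frac12\le a,m\le2$ and $\|\sigma-1\|_*\le\eta$. Moreover, $m$ is continuously differentiable in $x$ and solves $\partial_tm=\frac12\partial_x^2(am)$. Since $\|w-w_j\|_\infty\le2^{-j}\sqrt{\eps_j}$, property (c) and the Borel--Cantelli lemma give
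\begin{equation}\label{univ}
\A_{\eps_j}w-G_j\longrightarrow0\qquad\text{almost everywhere.}
\end{equation}

Now take any $p_{\rm data}$ and fix $(t,x)$ with $t>0$. The solution $v=p-\frac{p(t,x)}{m(t,x)}\,m$ vanishes at $(t,x)$. Lemma~\ref{lem:zero}(ii) shows that $\partial_xp(t,x)$ exists, which proves (i). It also shows that, at $(t,x)$,
\begin{equation}\label{exp}
\A_\eps(ap)=\frac pm\,\A_\eps w+ap\,\partial_x\log\frac pm+o(1).
\end{equation}
Together with Lemma~\ref{lem:quot} and \eqref{univ}, this gives
\[
D_{\eps_j}=\frac{G_j}m+a\,\partial_x\log\frac pm+o(1)\qquad\text{almost everywhere.}
\]
To obtain (ii), choose a subsequence along which $G_j\to m\big(\Gamma-a\,\partial_x\log(p/m)\big)$.

For (iii), suppose that $Y_u=X_{t_2-u}$, $0\le u\le\ell:=t_2-t_1$, is a semimartingale. By Stricker's theorem, it is one in the usual augmentation of its natural filtration. Write $Y=Y_0+M+A$, where $M$ is a continuous local martingale and $A$ is continuous with finite variation process $\operatorname{Var}A$. Let $S$ be the first time that $|M|+\operatorname{Var}A$ reaches $1$, capped at $\ell$. Then $S>0$ almost surely. The oscillation $O=\sup_{u,u'}|Y_u-Y_{u'}|$ is integrable, since $\sigma$ is bounded.

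Let $0<u<\ell-\eps$. Up to null sets, the event $\{S\ge u\}$ is determined by $(Y_r)_{r\le u}$. By the Markov property of $X$, the conditional mean of $Y_{u+\eps}-Y_u$ given this path is $\eps D_\eps(t_2-u,Y_u)$. Comparing $Y$ with the process stopped at $S$, we get
\begin{multline*}
\eps\,\E\big[\mathbf 1_{\{S\ge u\}}|D_\eps(t_2-u,Y_u)|\big]\\
\le\E\big[\operatorname{Var}A_{(u+\eps)\wedge S}-\operatorname{Var}A_{u\wedge S}\big]+\E\big[O\,\mathbf 1_{\{u\le S<u+\eps\}}\big].
\end{multline*}
Integrating in $u$ and dividing by $\eps$,
\[
\E\int_0^{S\wedge(\ell-\eps)}|D_\eps(t_2-u,Y_u)|\,\dd u\le1+\E O .
\]
Apply (ii) with $\Gamma\equiv+\infty$. Since $Y_u$ has a density, Fatou's lemma makes the left side tend to infinity along the corresponding sequence. This is a contradiction. \qed

\medskip
The same coefficient shows that the integral condition is sharp for Lions' problem on the line. Let $F_1,F_2$ be the distribution functions arising from two different data densities in $C_c^\infty$. Then $u=F_1-F_2$ solves $\partial_tu=\frac12\partial_x(a\,\partial_xu)$ with $u(0,\cdot)\in C_c^\infty$. If $\partial_tu$ were in $L^2((0,T)\times\R)$, the bound $g_{\alpha\tau}\le2g_{2\tau}$ would keep $\A_\eps(a\,\partial_xu)$ bounded in $L^2_{\rm loc}$. But by \eqref{univ} and \eqref{exp}, along a subsequence its absolute value tends to infinity almost everywhere on the nonempty open set $\{p_1\ne p_2\}$.

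\subsection{Proof of Theorem~\ref{thm:wrong}}

Let $p^0(t,x)=g_{1+t}(x)$ be the density of the Brownian model, and let $\mu'=\mu/\log2$. For large $R$, choose $\zeta\in C_c^\infty((0,1)\times\R)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[1/R,1-1/R]\times[-R,R]$. The parameter $\eta'>0$ will be small in terms of $R$.

Put $K_j=K(2^{-j})$ and $H_1=\mu'\zeta p^0$. Given $H_j$, apply Proposition~\ref{prop:block} with $\gamma=2^{-j}$ and tolerance $\eta_j=\eta'2^{-j}/K_{j+1}$ to obtain $e_j,f_j$. Then set
\[
H_{j+1}=H_j-\partial_xf_j .
\]
All these functions are supported in $\operatorname{supp}\zeta$. With $e=\sum e_j$ and $f=\sum f_j$, define
\[
a=\frac{p^0+f}{p^0+e}\quad\text{on }\operatorname{supp}\zeta,\qquad a=1\quad\text{elsewhere.}
\]
For small $\eta'$, we have $\frac12\le a\le2$ and $\|\sigma-1\|_*\le\eta$.

Both $p^0+e$ and the density $p$ are bounded continuous solutions of the forward equation, and they agree near $t=0$. By \eqref{duh} and \eqref{ker}, a solution $v$ that vanishes at the start of a strip of length $h$ satisfies $\|v\|_\infty\le Ch^{7/16}\|v\|_\infty$ there. Iterating over short strips gives $p=p^0+e$. Property (a) now proves (i).

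By (c) and the Borel--Cantelli lemma, almost every $(t,x)$ satisfies $K_{j+1}|H_{j+1}(t,x)|\le2^{-j}$ for all large $j$. At such a point, (a), (b) and \eqref{small} give, for all large $j$,
\[
|f_j(s,y)-f_j(t,x)|\le C2^{-j}\big(|t-s|^{1/2}+|y-x|\big)\qquad\text{for all }(s,y).
\]
So the spatial difference quotients of $f_j$ at $(t,x)$, and the numbers $\A_\eps f_j(t,x)$, are bounded by $C2^{-j}$. By dominated convergence,
\[
\partial_xf(t,x)=\lim_{\eps\downarrow0}\A_\eps f(t,x)=\sum_j\partial_xf_j(t,x)=H_1(t,x).
\]
Since $ap=p^0+f$, this and Lemma~\ref{lem:quot} prove (ii).

Almost everywhere, the backward drift is therefore
\[
\bar b=\frac{\partial_xp^0+\mu'\zeta p^0}{p^0+e}=-\frac x{1+t}+\mu'\zeta+O_R(\eta'),
\]
with an error that is uniform in $(t,x)$. Use a version with this bound everywhere. By (F1), equation \eqref{bwd} has a unique weak solution, and by (F2) the choice on the null set does not affect it. It\^o's formula for $Y_u/(2-u)$ gives
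\[
\frac{Y_u}{2-u}=\frac{Y_0}2+\int_0^u\frac{\sigma(1-r,Y_r)}{2-r}\,\dd B_r+\mu'\int_0^u\frac{\zeta(1-r,Y_r)}{2-r}\,\dd r+O_R(\eta').
\]
Here $Y_0\sim\mathcal N(0,2)$, so $Z:=Y_0/2+\int_0^1(2-r)^{-1}\,\dd B_r$ is standard normal. For small $\eta'$, the display bounds $\E|Y_u|$ by a constant depending only on $\mu$. Markov's inequality then gives $\E\int_0^1\big(1-\zeta(1-r,Y_r)\big)\dd r\le C_\mu/R$. Since $\mu'\int_0^1(2-r)^{-1}\dd r=\mu$, we obtain
\[
\E|Y_1-Z-\mu|\le C_\mu/R+O_R(\eta').
\]
Choosing $R$ large and then $\eta'$ small proves (iii). \qed

\section{Conclusion}\label{sc5}

We have identified all pairs of moduli of continuity that guarantee the identity behind the non-Gaussian Tweedie's formulae of \cite{TTZZ}. The models treated there are smooth in the state variable and lie on the valid side of the threshold. The identity extends from them to coefficients that are only measurable in the state, provided the time modulus satisfies the integral condition in \eqref{threshold}. Without that condition, no spatial modulus weaker than Lipschitz suffices: the backward SDE may fail to exist, or it may exist and generate the wrong distribution. Our results concern classes of coefficients. A characterization of the individual coefficients for which the reversed process is a semimartingale is left open.

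\begin{thebibliography}{99}
\small
\bibitem{AO} M.~Achache and E.~M. Ouhabaz. Lions' maximal regularity problem with $H^{1/2}$-regularity in time. \emph{J. Differential Equations}, 266, 2019.
\bibitem{Alberti} G.~Alberti. A Lusin type theorem for gradients. \emph{J. Funct. Anal.}, 100, 1991.
\bibitem{Anderson} B.~D.~O. Anderson. Reverse-time diffusion equation models. \emph{Stochastic Process. Appl.}, 12, 1982.
\bibitem{AE} P.~Auscher and M.~Egert. On non-autonomous maximal regularity for elliptic operators in divergence form. \emph{Arch. Math.}, 107, 2016.
\bibitem{BMV} S.~Bechtel, C.~Mooney, and M.~Veraar. Counterexamples to maximal regularity for operators in divergence form. \emph{Arch. Math.}, 123, 2024.
\bibitem{CCGL} P.~Cattiaux, G.~Conforti, I.~Gentil, and C.~L\'eonard. Time reversal of diffusion processes under a finite entropy condition. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 59, 2023.
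\bibitem{DZ} D.~Dier and R.~Zacher. Non-autonomous maximal regularity in Hilbert spaces. \emph{J. Evol. Equ.}, 17, 2017.
\bibitem{Dupire} B.~Dupire. Pricing with a smile. \emph{Risk}, 7, 1994.
\bibitem{Efron} B.~Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 106, 2011.
\bibitem{FK} E.~B. Fabes and C.~E. Kenig. Examples of singular parabolic measures and singular transition probability densities. \emph{Duke Math. J.}, 48, 1981.
\bibitem{Fackler} S.~Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 34, 2017.
\bibitem{FIKP} E.~R. Fernholz, T.~Ichiba, I.~Karatzas, and V.~Prokaj. Planar diffusions with rank-based characteristics: transition probabilities, time reversal, maximality and perturbed Tanaka equations. arXiv:1108.3992, 2011.
\bibitem{Follmer} H.~F\"ollmer. Time reversal on Wiener space. In \emph{Stochastic Processes: Mathematics and Physics}, Lecture Notes in Math. 1158. Springer, 1986.
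\bibitem{Friedman} A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.
\bibitem{HP} U.~G. Haussmann and E.~Pardoux. Time reversal of diffusions. \emph{Ann. Probab.}, 14, 1986.
\bibitem{Kahane} J.-P. Kahane. Trois notes sur les ensembles parfaits lin\'eaires. \emph{Enseign. Math.}, 15, 1969.
\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{Krylov1d} N.~V. Krylov. On parabolic equations in one space dimension. \emph{Comm. Partial Differential Equations}, 41, 2016.
\bibitem{LS} J.~L. Lewis and J.~Silver. Parabolic measure and the Dirichlet problem for the heat equation in two dimensions. \emph{Indiana Univ. Math. J.}, 37, 1988.
\bibitem{Marc} J.~Marcinkiewicz. Sur les nombres d\'eriv\'es. \emph{Fund. Math.}, 24, 1935.
\bibitem{MNS} A.~Millet, D.~Nualart, and M.~Sanz. Integration by parts and time reversal for diffusion processes. \emph{Ann. Probab.}, 17, 1989.
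\bibitem{Nelson} E.~Nelson. \emph{Dynamical Theories of Brownian Motion}. Princeton University Press, 1967.
\bibitem{Song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.
\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\bibitem{TTZZ} W.~Tang, N.~Touzi, Z.~Zhang, and X.~Y. Zhou. Tweedie's formulae and diffusion generative models beyond Gaussian. arXiv:2605.19391, 2026.
\bibitem{Torres} S.~Torres. Tweedie calculus. arXiv:2604.14486, 2026.
\bibitem{Walsh} J.~B. Walsh. A non reversible semi-martingale. In \emph{S\'eminaire de Probabilit\'es XVI}, Lecture Notes in Math. 920. Springer, 1982.
\bibitem{WZ} M.~Weiss and A.~Zygmund. A note on smooth functions. \emph{Indag. Math.}, 21, 1959.
\end{thebibliography}

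\end{document}
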